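# Parametric Linear and Quadratic Optimization in Smoothed Polynomial Time for Few Parameters and Few Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weispfenning's elimination method solves a parametric linear or quadratic program with $m$ constraints and $n$ variables by a list of exponentially many cases. We show that after a small random perturbation the problem has a list of polynomial expected length, computable in expected polynomial time, if the number $k$ of parameters and the number $r$ of negative eigenvalues of the objective are fixed. The parameters range over the unit cube. All coefficients may be polynomials in them, of degree at most $D$ and bounded by 1 on the cube. For a quadratic objective the variables are confined to a box. If the coefficients of the constraints and the linear costs receive independent Gaussian noise of standard deviation $\sigma\le1$, the expected length and number of arithmetic operations are $((m+n)(k+1)(D+1)/\sigma)^{O(k+r+1)}$. The list solves the perturbed problem exactly on the whole cube. For problems in a box it suffices to perturb the right-hand sides and the linear costs, if correctness is required only where the constraints have an inverse-polynomial feasibility margin. Examples show that this margin cannot be dropped and that the exponent must grow linearly with $k$.

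## 1 Introduction

Fourier's elimination of variables from linear inequalities allows symbolic right-hand sides, at doubly exponential cost. [Weispfenning] replaced projection by the substitution of test points. For $m$ linear constraints in $n$ variables and a linear or quadratic objective, all with parametric coefficients, his method returns at most $(m+1)^n$ triplets. Each consists of a condition on the parameters, a point and a value. The optimum is the least value among the triplets whose condition holds. An example with $2n$ parameters shows that $2^n$ triplets can be necessary.

In the worst case, having few parameters does not remove the exponential growth. A linear program with one parameter can have exponentially many breakpoints [Murty]. Without any parameters, quadratic optimization is NP-hard for one negative eigenvalue [Pardalos & Vavasis]. The recent strongly polynomial algorithms for linear programming (see [LP]) solve one instance at a time and do not shorten the list. Polynomial bounds for several parameters are known for polytopes with special structure; see [Michini & Wang] and the survey of the literature there.

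For the simplex method, exponential examples disappear on average [Borgwardt] and after slight random perturbation of an arbitrary input [Spielman & Teng]. We prove the corresponding improvement of Weispfenning's theorem. Let $k$ parameters range over the unit cube, and let all coefficients be polynomials bounded by 1 there. We treat arbitrary linear programs, and quadratic programs in a box whose Hessian has at most $r$ negative eigenvalues. We add noise to the constraints and to the linear costs. For fixed $k$ and $r$, an exact list for the perturbed problem then has polynomial expected length and is found in expected polynomial time. The parameters may occur nonlinearly, and they may occur in the constraint matrix and in the Hessian. The Hessian is not perturbed and may be singular.

The closest earlier results are the following. The shadow bound of [Spielman & Teng], sharpened in [Dadush & Huiberts] and [Bach & Huiberts], concerns one parameter that enters a linear objective linearly. In that case their polynomials are much better than ours. [Kelner & Spielman] and [Bach et al.] obtain one-parameter bounds by perturbing right-hand sides, with a dependence on the geometry of the polytope. [Li & Singer] treat the one-parameter Lasso path. For several parameters in the objective, [Kelner & Nikolova] treat integral polytopes with bounded coordinates, and [Röglin & Teng] treat discrete feasible sets. We know of no earlier polynomial smoothed bound for general polyhedra with several parameters, or for parameters in the constraint matrix.

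The proof views the optimality conditions as a monotone system and shows that a small ball around a random data vector meets fewer than three of its regions on average. Each step uses an existing tool. We regularize the system as in [Minty], which expands its regions. A volume inequality for linear contractions (compare [Paouris & Pivovarov]) then transfers an estimate for the expanded regions back to the original ones. Pushing a region into itself by a small shift is in the spirit of the isolation arguments of [Beier & Vöcking]. Negative eigenvalues are handled by a grid in the concave directions, as in the approximation scheme of [Vavasis].

The sections are arranged as follows.

- Section 2 specifies solution lists and builds them from sets of tight constraints.
- Section 3 proves the estimate for monotone systems and gives the algorithm PATTERNS.
- Section 4 contains the main theorem and the algorithm SMOOTHOPT.
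- Section 5 treats an unperturbed constraint matrix.
- Section 6 gives two examples that limit further improvement.

## 2 Solution lists for parametric data

Let $m,n\ge1$, $N=m+n$ and $U=[0,1]^k$. For $u\in U$ we consider the problem

$$\text{minimize}\quad q(u,x)=\tfrac12x^TQ(u)x+c(u)^Tx\qquad\text{subject to}\quad A(u)x\le b(u).$$

Here $A$ is an $m\times n$ matrix, $Q$ is symmetric, and all entries are real polynomials in $u$ of degree at most $D$. We admit two kinds of problem.

- In a **linear** problem, $Q=0$ and $x$ ranges over $\mathbf R^n$. We put $r=0$.
- In a **boxed** problem, $x$ ranges over $[-1,1]^n$, and $Q(u)$ has at most $r\le n$ negative eigenvalues for every $u\in U$.

The problem is **normalized** if all entries have absolute value at most 1 on $U$. Put

$$S=N(k+1)(D+1).$$

We count arithmetic operations and comparisons of real numbers. Constants in $O(\cdot)$ are absolute, and $|\cdot|$ is the Euclidean norm.

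A **list** is a finite set of triplets $(C,T,\mathrm{val})$. Here $C$ is a conjunction of polynomial sign conditions in $u$, $T$ is a vector of rational functions, and $\mathrm{val}=q(u,T(u))$. The list is **correct at $u$** if the following hold.

- (L1) Whenever $C(u)$ holds, $T(u)$ is defined and feasible.
- (L2) If the problem is feasible at $u$, then some $C(u)$ holds.
- (L3) If the minimum exists at $u$, it is the least $\mathrm{val}(u)$ among the triplets for which $C(u)$ holds.

These are the requirements on LINOPTPAR and QUADOPTPAR in [Weispfenning], with back-substitution carried out.

Fix $u$. Let $\rho=1$ for a boxed problem, and let $\rho\ge1$ be arbitrary for a linear problem. For a feasible $x\in[-\rho,\rho]^n$, put

$$I=\{i: A_ix=b_i\},\qquad \varepsilon_a=\begin{cases}\pm1&\text{if }x_a=\pm\rho,\\0&\text{otherwise.}\end{cases}$$

We call $(x,y)$ a **critical pair** of **type** $(I,\varepsilon)$ if $y\ge0$, $y_i=0$ for $i\notin I$, and the vector $p=Qx+c+A^Ty$ satisfies

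$$p_a=0\ \text{ if }\varepsilon_a=0,\qquad \varepsilon_ap_a\le0\ \text{ otherwise.}$$

These are the Karush–Kuhn–Tucker conditions over $[-\rho,\rho]^n$. Since the constraints are linear, every minimizer over that box belongs to a critical pair.

To a type $(I,\varepsilon)$ we attach the following linear system in $x$ and $y_I$:

$$A_Ix=b_I,\qquad x_a=\varepsilon_a\ \ (\varepsilon_a\ne0),\qquad (Qx+c+A_I^Ty_I)_a=0\ \ (\varepsilon_a=0).\tag{1}$$

For a linear problem we also attach the following system in $x$ and $\rho$:

$$A_Ix=b_I,\qquad x_a=\varepsilon_a\rho\ \ (\varepsilon_a\ne0).\tag{2}$$

Each has the form $K\xi=\beta$, with at most $N$ equations. The rank of $K$ may vary with $u$, so we use the formula of [Decell]. Let $1,\chi_1,\chi_2,\ldots$ be the coefficients of the characteristic polynomial of $W=KK^T$, in order of decreasing degree. Put $\xi^{(0)}=0$, $\chi_0=1$ and

$$\xi^{(h)}=-\chi_h^{-1}K^T\bigl(W^{h-1}+\chi_1W^{h-2}+\dots+\chi_{h-1}\bigr)\beta\qquad(h\ge1).$$

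If the system is solvable and $K$ has rank $h$, then $\chi_h\ne0$ and $\xi^{(h)}$ is a solution. This is the Cayley–Hamilton theorem for $W$ on the column space of $K$.

For each $h$ with $\chi_h\not\equiv0$, form a triplet in which $T$ is the $x$-part of $\xi^{(h)}$. Its condition says that $\chi_h\neq0$ and that $T$ is feasible, with denominators cleared by $\chi_h^2$. Call the resulting set TRIPLETS$(I,\varepsilon)$. It has at most $2(N+1)$ members, all of degree $O(ND)$. Leverrier's recurrence for the $\chi_h$, applied to dense polynomials, computes it in $S^{O(k+1)}$ operations.

**Lemma 2.1** *Let $\mathcal T$ be a set of types, and let $\mathcal L$ be the union of their triplets. Then $\mathcal L$ satisfies (L1) everywhere. It is correct at $u$ if $\mathcal T$ contains the types of all critical pairs at $u$.*

**Proof.** (L1) holds by construction.

Suppose that the minimum exists. Choose a minimizer $x$ whose set of tight constraints is maximal under inclusion, counting the box constraints in a boxed problem. For a linear problem take $\rho>\max(1,\|x\|_\infty)$. Then $x$ belongs to a critical pair, which solves the system (1) of its type.

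Let $x'$ be the $x$-part of any solution of this system. All constraints tight at $x$ remain tight on the segment $[x,x']$. The derivative of $q$ along the segment vanishes at both ends, so $q$ is constant on it. If $x'$ were infeasible, the last feasible point of the segment would be a minimizer with an additional tight constraint. Thus $x'$ is a minimizer. This proves (L3), and by compactness also (L2) for boxed problems.

Now let a linear problem be feasible. Take the least $\rho\ge1$ for which $[-\rho,\rho]^n$ contains a feasible point. Let $x$ be a vertex of the feasible part of this box that minimizes $c^Tx$. It belongs to a critical pair. If $\rho=1$, then (1) is solvable and determines $x$. If $\rho>1$, then $(x,\rho)$ is a vertex of the face of

$$\{(x',\rho'):Ax'\le b,\ \|x'\|_\infty\le\rho'\}$$

on which $\rho'$ is minimal. It is therefore the unique solution of (2). In both cases (L2) follows. $\square$

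It remains to find a small set of types that serves for all $u\in U$.

## 3 Monotone systems with additive perturbations

Let $Z=\prod_{i=1}^d[\alpha_i,1]$, where $\alpha_i\in\{-1,0\}$. A **pattern** is a vector $\pi\in\{-1,0,1\}^d$. Let $G_\pi$ be the set of $(z,w)\in Z\times\mathbf R^d$ such that

$$\begin{array}{ll}
z_i=\alpha_i,\ w_i\ge0&\text{if }\pi_i=-1,\\
w_i=0&\text{if }\pi_i=0,\\
z_i=1,\ w_i\le0&\text{if }\pi_i=1.
\end{array}$$

Each such pair satisfies $w\cdot(z'-z)\ge0$ for all $z'\in Z$. Hence any two pairs, even of different patterns, satisfy

$$(w-w')\cdot(z-z')\le0.\tag{3}$$

A $d\times d$ matrix $M$ is **monotone** if $z\cdot Mz\ge0$ for all $z$. The **region** of $\pi$ is the closed polyhedron

$$V_\pi(M)=\{w-Mz:(z,w)\in G_\pi\}.$$

Regions may be very thin or lower-dimensional, and the following theorem counts these too. Write $\mathbb B_\delta$ for the Euclidean ball of radius $\delta$ about the origin.

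**Lemma 3.1** *If $X\subseteq\mathbf R^d$ is compact and convex, and the affine map $\Theta$ does not increase distances, then $\operatorname{vol}(\Theta X+\mathbb B_\delta)\le\operatorname{vol}(X+\mathbb B_\delta)$.*

**Proof.** By the singular value decomposition, it suffices to treat multiplication of the first coordinate by some $\lambda\in[0,1]$. Fix a line parallel to the first axis. If the ball about $p\in X$ meets this line, let $\ell(p)$ be half the length of the chord. The line meets the convex set $\Theta X+\mathbb B_\delta$ in an interval of length

$$\max_{p,p'}\bigl(\lambda|p_1-p'_1|+\ell(p)+\ell(p')\bigr).$$

This is nondecreasing in $\lambda$. Integrate over all such lines. $\square$

A density $f$ on $\mathbf R$ is **unimodal** if every set $\{f>s\}$ is an interval.

**Theorem 3.2 (Regions near a random point)** *Let $M$ be monotone, with all absolute row and column sums at most $\Lambda\ge1$. Let $g\in\mathbf R^d$ have independent coordinates with unimodal densities bounded by $\phi\ge1$. Put*

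$$\delta=(21\,d\,\Lambda\,\phi)^{-2}.$$

*Then the expected number of patterns $\pi$ with $\operatorname{dist}(g,V_\pi(M))\le\delta$ is less than 3.*

**Proof.** The spectral norm of $M$ is at most $\Lambda$. Put

$$t=\frac1{7d\phi},\qquad\mu=\frac t{3\Lambda},$$

so that $\delta=\mu^2$. We compare the regions of $M$ with those of $M_t=M+t\,\mathrm{Id}$.

*Coordinates on a region.* Fix $\pi$. Put $\xi_i=z_i$ if $\pi_i=0$, and $\xi_i=w_i$ otherwise. This identifies $G_\pi$ with a product $\Omega_\pi$ of half-lines and of intervals of length at least 1. Extend $z$ and $w$ affinely to all $\xi\in\mathbf R^d$, and define

$$\Phi(\xi)=w-Mz,\qquad\Psi(\xi)=w-M_tz=\Phi(\xi)-tz.$$

Let $\Delta$ denote the difference between the values at two points $\xi$. The vectors $\Delta z$ and $\Delta w$ have disjoint supports, so $\Delta\Phi\cdot\Delta z=-\Delta z\cdot M\Delta z\le0$. Consequently

$$|\Delta\Psi|^2\ge|\Delta\Phi|^2+t^2|\Delta z|^2,\tag{4}$$

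and therefore

$$|\Delta\xi|\le|\Delta z|+|\Delta w|\le|\Delta\Phi|+(\Lambda+1)|\Delta z|\le\frac{3\Lambda}t|\Delta\Psi|.\tag{5}$$

By (5), $\Psi$ is an affine bijection. By (4), $\Phi\circ\Psi^{-1}$ does not increase distances. The definition of $\Psi$ also gives

$$\|\Delta\Psi\|_\infty\le3\Lambda\|\Delta\xi\|_\infty.\tag{6}$$

The regions $V_\pi(M_t)=\Psi(\Omega_\pi)$ of different patterns have disjoint interiors. Indeed, if $w-M_tz=w'-M_tz'$, then (3) gives $t|z-z'|^2\le0$. So $(z,w)=(z',w')$, and a pair coming from the interior of $\Omega_\pi$ determines $\pi$.

*Uniform distribution on a box.* Let $H$ be an axis-parallel box with side lengths $\ell_1,\ldots,\ell_d$, and write $H^s=H+[-s,s]^d$. The set

$$X_\pi=\{\xi\in\Omega_\pi:\Phi(\xi)\in H^\delta\}$$

is compact and convex. Every point of $H$ within distance $\delta$ of $V_\pi(M)$ lies in $\Phi(X_\pi)+\mathbb B_\delta$. By Lemma 3.1, these points have volume at most that of

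$$Y_\pi=\Psi(X_\pi)+\mathbb B_\delta.$$

Since $\|z\|_\infty\le1$ on $\Omega_\pi$, we have $Y_\pi\subseteq H^{2\delta+t}$. By (5),

$$\Psi^{-1}(Y_\pi)\subseteq\Omega_\pi+[-\mu,\mu]^d.$$

Map the set on the right onto $\Omega_\pi$ by translating each half-line and shrinking each interval about its midpoint. This affine map $\kappa$ moves every coordinate by at most $\mu$. Its determinant is at least $(1+2\mu)^{-d}\ge(1+t)^{-d}$.

By (6), the map $\Psi\kappa\Psi^{-1}$ moves each point of $Y_\pi$ by at most $3\Lambda\mu=t$ in the maximum norm. As $2\delta\le t$, it sends $Y_\pi$ into $V_\pi(M_t)\cap H^{3t}$. Hence

$$\operatorname{vol}Y_\pi\le(1+t)^d\operatorname{vol}\bigl(V_\pi(M_t)\cap H^{3t}\bigr).$$

Sum over $\pi$, use the disjointness of interiors, and divide by $\operatorname{vol}H$. For $g$ uniform on $H$, the expected number of patterns in question is at most

$$(1+t)^d\prod_{i=1}^d(1+6t/\ell_i).\tag{7}$$

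*Unimodal densities.* The identity $f=\int_0^\infty\mathbf 1_{\{f>s\}}\,ds$ writes a unimodal density as a mixture of uniform distributions on intervals. The interval at level $s$ has some length $\ell(s)$ and has weight $\ell(s)\,ds$. Thus the mean of $1/\ell$ is at most $\sup f\le\phi$. Averaging (7) independently in each coordinate gives

$$(1+t)^d(1+6t\phi)^d\le\exp(7d\phi t)<3.\qquad\square$$

The patterns near a given point can be listed at polynomial cost per pattern.

**Algorithm PATTERNS**

**Input:** A rational matrix $M$ with $M+M^T$ positive definite, and a rational closed cube $H$.

**Output:** All $\pi$ with $V_\pi(M)\cap H\ne\emptyset$.

**begin**

1. Find a pattern whose region contains the centre of $H$, and mark it.
2. While some marked pattern is unprocessed, process it as follows. Test the $2d$ patterns that differ from it in one coordinate, and mark those whose regions meet $H$.
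3. Return the marked patterns.

**end**

**Correctness and complexity.** For any $v$, Brouwer's theorem gives a fixed point of $z\mapsto\operatorname{proj}_Z(z-Mz-v)$. The pair $(z,Mz+v)$ then lies in some $G_\pi$. By (3) and positive definiteness, there is only one such pair for each $v$.

The regions thus cover the connected set $H$ by finitely many closed sets. So any two of the required patterns are linked by a chain in which consecutive regions share a point of $H$. At a common point of $V_\pi$ and $V_{\pi'}$, the same pair belongs to $G_\pi$ and $G_{\pi'}$. It then belongs to $G_{\pi''}$ for every coordinatewise mixture $\pi''$ of the two patterns. Hence step 2 reaches every required pattern.

Step 1 is a rational linear complementarity problem with the monotone matrix $\left(\begin{smallmatrix}M&\mathrm{Id}\\-\mathrm{Id}&0\end{smallmatrix}\right)$. Such problems are solvable in time polynomial in their bit length [Kojima, Mizuno & Yoshise]. Each test in step 2 is a rational linear feasibility problem, for which the same holds [Khachiyan]. The total time is therefore at most the number of patterns returned times a polynomial in the input length. $\square$

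## 4 Linear and quadratic optimization for perturbed data

Let $\phi\ge1$ be an integer. By **$\phi$-noise** we mean independent random variables with values in $[-1,1]$, each having a unimodal density bounded by $\phi$. Noise is added to the constant term of a coefficient. It is drawn once and is the same for all $u$.

**Theorem 4.1 (Smoothed parametric optimization)** *Take a normalized linear or boxed problem, and add $\phi$-noise to all entries of $A$, $b$ and $c$. For every outcome of the noise, the algorithm SMOOTHOPT below returns a list that is correct for the perturbed problem at every $u\in U$. Its polynomials have degree $O(ND)$. The expected length of the list and the expected number of operations are*

$$(S\phi)^{O(k+r+1)}.$$

Theorem 3.2 needs bounded unknowns and a fixed monotone matrix. We obtain the first by projective charts and the second by a grid. From now on $A,b,c$ denote the perturbed data.

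**Charts.** Put $B_{ia}=A_{ia}$, $B_{i0}=-b_i$ and $B_{0a}=c_a$, for $1\le i\le m$ and $1\le a\le n$. Given a critical pair $(x,y)$ at $u$, define

$$\theta=\frac1{\max(1,\|x\|_\infty)},\quad\tau=\frac1{\max(1,\|y\|_\infty)},\quad\hat x=\theta(1,x),\quad\hat y=\tau(1,y),$$

where $\hat x$ and $\hat y$ are indexed from 0. Choose $j$, $s$ and $l$ with

$$\hat x_j=s\in\{-1,1\},\qquad\hat y_l=1.$$

For a boxed problem always take $j=0$ and $s=1$. We call $(j,s,l)$ a **chart**. There are at most $(2n+1)(m+1)$ charts.

Let $J=\{1,\ldots,n\}\setminus\{j\}$ and $J'=\{1,\ldots,m\}\setminus\{l\}$. With $p=Qx+c+A^Ty$, put

$$z=(\hat x_J,\hat y_{J'})\in[-1,1]^J\times[0,1]^{J'},\qquad w=\bigl(\tau p_J,\ \theta(b-Ax)_{J'}\bigr).$$

Let the pair have type $(I,\varepsilon)$. Define its pattern by $\pi_a=\varepsilon_a$ for $a\in J$, and for $i\in J'$ by $\pi_i=0$ if $i\in I$ and $\pi_i=-1$ otherwise. Then $(z,w)\in G_\pi$. Here we use that $\varepsilon_a\ne0$ implies $\theta=1/\rho$ and hence $\hat x_a=\varepsilon_a$.

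The chart and the pattern determine the type up to two possibilities. If $l\ne0$, then $l\in I$. If $j\ne0$, then $\varepsilon_j\in\{0,s\}$.

Let $A'$ be the submatrix of $A$ with rows $J'$ and columns $J$. Expanding the definition of $w$ gives

$$w=M(u,\tau)z+v(u,\theta,\tau),\qquad M(u,\tau)=\begin{pmatrix}\tau Q(u)&A'(u)^T\\-A'(u)&0\end{pmatrix},\tag{8}$$

where

$$v_a=B_{la}+[l\ne0]\,\tau B_{0a}\quad(a\in J),\qquad v_i=-sB_{ij}-[j\ne0]\,\theta B_{i0}\quad(i\in J').\tag{9}$$

A bracket is 1 if its condition holds and 0 otherwise. The upper left block in (8) is zero for a linear problem, and for a boxed problem we have $\hat x_J=x$.

Call the entries $B_{la}$ $(a\in J)$ and $B_{ij}$ $(i\in J')$ **distinguished**. None of them occurs in $M$. Each coordinate of $v$ contains exactly one of them, with coefficient $\pm1$, and different coordinates contain different ones. Their noise will supply the random vector of Theorem 3.2.

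**The grid.** Put

$$L=2kD^2+1,\qquad\eta=(2^{16}N^8L\phi^2)^{-1}.$$

By Markov's inequality for derivatives of polynomials, each coefficient changes by at most $(L-1)\|u-u'\|_\infty$ between points $u,u'\in U$. The entries of $B$ are bounded by 2 on $U$.

A **node** is a point $(u^0,\theta^0,\tau^0,\omega^0)$ of $[0,1]^{k+2}\times[-2n,2n]^r$ whose coordinates are multiples of $\eta$. For a boxed problem, compute from $Q(u^0)$ rational matrices $F$ of size $n\times n$ and $E$ of size $r\times n$ such that, in the spectral norm,

$$\|F\|,\|E\|\le2\sqrt n,\qquad\|Q(u^0)-F^TF+E^TE\|\le\eta.\tag{10}$$

Since $\|Q(u^0)\|\le n$, approximate square roots of its positive and negative parts will do. They are obtained in time polynomial in $n$ and $\log(1/\eta)$ from an approximate diagonalization, for instance by Jacobi's method [Golub & Van Loan]. Any computed negative eigenvalues beyond the first $r$ lie within the approximation error and are replaced by zero. For a linear problem, omit all terms containing $F$ or $E$.

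Round the entries of $A'(u^0)$ to within $\eta$, obtaining $\tilde A$. Put

$$M^0=\begin{pmatrix}\tau^0F^TF&\tilde A^T\\-\tilde A&0\end{pmatrix}+\eta\,\mathrm{Id},\qquad v^0=v(u^0,\theta^0,\tau^0)-(\tau^0E^T\omega^0,\,0).$$

Round the entries of $v^0$ to within $\eta$, obtaining $\tilde v$, and let

$$H^0=\{v:\|v-\tilde v\|_\infty\le8NL\eta\}.$$

The symmetric part of $M^0$ is positive definite. The bit length of $(M^0,H^0)$ is polynomial in $N$ and $\log(S\phi)$.

**Lemma 4.2** *Let a critical pair at some $u\in U$ have pattern $\pi$ in its chart. Then $V_\pi(M^0)$ meets $H^0$ for some node.*

**Proof.** For a boxed problem, (10) gives $|Ex|\le2n$. Choose $(u^0,\theta^0,\tau^0)$ within $\eta$ of $(u,\theta,\tau)$, and then $\omega^0$ within $\eta$ of $Ex$, both in the maximum norm. We pass from (8) to $M^0z+v^0$ in six steps. As $\|z\|_\infty\le1$, they cause the following errors in each coordinate.

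| Step | Error at most |
|---|---|
| Evaluate $M$ at the node | $NL\eta$ |
| Evaluate $v$ at the node | $2L\eta$ |
| Replace $A'(u^0)$ by $\tilde A$ | $N\eta$ |
| Replace $Q(u^0)$ by $F^TF-E^TE$ | $N\eta$ |
| Replace $Ex$ by $\omega^0$ | $2N\eta$ |
| Add $\eta z$ | $\eta$ |

Since $N\ge2$, the sum is at most $7NL\eta$. Thus $w-M^0z$ belongs to $H^0$. It also belongs to $V_\pi(M^0)$. $\square$

**Algorithm SMOOTHOPT**

**Input:** The perturbed problem and the bounds $D$, $r$, $\phi$.

**Output:** A list $\mathcal L$ that is correct at every $u\in U$.

**begin**

1. Put $\mathcal L:=\emptyset$.
2. For each chart and each node, compute $M^0$ and $H^0$, and call PATTERNS$(M^0,H^0)$.
3. For each pattern returned, add to $\mathcal L$ the TRIPLETS of the at most two types corresponding to it in that chart.
4. Return $\mathcal L$.

**end**

If $J$ and $J'$ are both empty, step 2 returns just the empty pattern.

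**Proof of Theorem 4.1.** Correctness and the degree bound follow from Section 2 and Lemma 4.2.

Fix a chart and a node, and condition on the noise of all entries that are not distinguished. Then $M^0$ is a fixed monotone matrix. Its entries have absolute value at most $4N$, so we may take $\Lambda=4N^2$. By (9), the coordinates of $v^0$ are independent and have unimodal densities bounded by $\phi$.

Every pattern returned at this node satisfies

$$\operatorname{dist}\bigl(v^0,V_\pi(M^0)\bigr)\le9N^{3/2}L\eta\le(84N^3\phi)^{-2}.$$

The dimension is at most $N$, so Theorem 3.2 applies. The expected number of patterns returned is less than 3, conditionally and hence also unconditionally.

Summing over charts and nodes, the expected number of types is at most

$$6(2n+1)(m+1)\,(1/\eta+1)^{k+2}\,(4n/\eta+1)^r=(S\phi)^{O(k+r+1)}.$$

The work for each node and for each returned pattern is bounded by $(S\phi)^{O(k+1)}$, whatever the noise. Linearity of expectation gives both bounds. $\square$

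**Corollary 4.3 (Gaussian noise)** *Take a normalized linear or boxed problem. Add independent centred Gaussian variables of standard deviation $\sigma\in(0,1]$ to all entries of $A$, $b$ and $c$. A list that is correct for the perturbed problem throughout $U$ can be computed with expected length and expected number of operations $(S/\sigma)^{O(k+r+1)}$.*

**Proof.** Test whether all perturbed constant terms have absolute value at most $3N$. The test fails with probability at most $2N^2\exp(-(3N-1)^2/2)\le3^{-N}$. In that event use all $2^m3^n\le3^N$ types, which contributes $S^{O(k+1)}$ to the expectation.

Conditioned on success, the noise variables remain independent and unimodal. Their densities are at most $1/\sigma$, and their absolute values are at most $3N+1$. Divide the objective and all constraints by $3N+1$, which leaves the minimizers unchanged, and apply Theorem 4.1 with $\phi=\lceil(3N+1)/\sigma\rceil$. $\square$

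**Remarks**

(i) The proof counts the types of all critical pairs. In particular it bounds the number of sets of tight constraints of all local minimizers, as $u$ ranges over $U$. No convexity of the parameter regions and no nondegeneracy is used.

(ii) For $k=0$ we obtain exact global minimization of perturbed boxed problems in expected polynomial time, for each fixed number of negative eigenvalues.

(iii) The count of types uses only that the coefficients are bounded and Lipschitz in $u$. Polynomial dependence serves to write the triplets in closed form.

## 5 Optimization with an unperturbed constraint matrix

One may wish to keep the matrix exact, for example to preserve its zero entries. Say that a boxed problem has **margin $\gamma$ at $u$** if some $x^0\in[-1,1]^n$ satisfies $A_i(u)x^0\le b_i(u)-\gamma$ for all $i$.

**Theorem 5.1 (Perturbation of right-hand sides and costs)** *Take a normalized boxed problem, add $\phi$-noise to $b$ and $c$ only, and let $0<\gamma\le1$. One can compute a list for the perturbed problem that satisfies (L1) everywhere and is correct at every $u\in U$ where that problem has margin $\gamma$. Its expected length and the expected number of operations are $(S\phi/\gamma)^{O(k+r+1)}$.*

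**Proof.** Let $(x,y)$ be a critical pair at such a $u$, and let $x^0$ witness the margin. The sign conditions on $p$ give $p\cdot(x^0-x)\ge0$. Moreover,

$$y^TA(x^0-x)=y^T(Ax^0-b)\le-\gamma\|y\|_1.$$

Therefore

$$\gamma\|y\|_1\le(Qx+c)\cdot(x^0-x)\le2n(n+2).$$

Put $R=\lceil2n(n+2)/\gamma\rceil$. In place of the charts, use

$$z=(x,\,y/R),\qquad w=(p/R,\ b-Ax).$$

Then (8) holds with $A'=A$, $\tau=1/R$ and $v=(c/R,\,b)$. The matrix contains no noise. The coordinates of $v$ are independent, with unimodal densities bounded by $R\phi$.

Run SMOOTHOPT with this single system, fixing $\tau^0=1/R$ and replacing $\phi$ by $R\phi$. The error bounds of Lemma 4.2 remain valid, and the proof of Theorem 4.1 gives the stated expectations. Lemma 2.1 gives correctness wherever the margin holds. $\square$

The margin can be created by relaxing the constraints. This gives a statement without probabilities.

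**Corollary 5.2** *For every normalized boxed problem and every $0<\sigma\le1$, one can increase the entries of $b$ and $c$ by constants at most $\sigma$ so that the following holds. The modified problem has a list of length $(S/\sigma)^{O(k+r+1)}$ that is correct for it at every $u\in U$ where the original problem is feasible.*

**Proof.** Apply Theorem 5.1 with noise uniform on $[\sigma/2,\sigma]$ and with $\gamma=\sigma/2$. Some outcome gives a list no longer than the expectation. $\square$

## 6 Examples

Both examples use the following observation, which is the argument behind Weispfenning's lower bound. Suppose that on a non-empty open set of parameters the minimizer is unique and has a fixed set $I$ of tight constraints. A correct list has finitely many semialgebraic conditions, so one of its maps $T$ equals the minimizer on a smaller open set. The constraints that are identically tight along $T$ are then exactly those in $I$. Different sets $I$ therefore require different triplets.

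**Example 1. The exponent must grow linearly with $k$.**

Let $s\ge k\ge1$, $n=k$ and $m=ks$. Consider the normalized linear problem of minimizing $x_1+\dots+x_k$ subject to

$$x_a\ge\frac hs\,u_a-\frac{h^2}{2s^2}\qquad(1\le a\le k,\ 1\le h\le s).$$

At $u=(h_1/s,\ldots,h_k/s)$ the minimizer is $x_a=u_a^2/2$. The $k$ constraints $(a,h_a)$ are tight with multiplier 1. All other constraints have slack at least $1/(2s^2)$.

Perturb all entries of $A$, $b$ and $c$ by at most $\nu=1/(100ks^2)$. The point defined by the same $k$ equations has maximum norm at most 1, and it moves by at most $(k+1)\nu$ in each coordinate. The other slacks change by at most $4k\nu<1/(2s^2)$. The multipliers change by at most $(2k+1)\nu<1$. So the minimizer remains unique with the same tight set, and this persists for nearby parameters.

Every correct list thus has at least $s^k$ triplets. Uniform noise on $[-\nu,\nu]$ has $\phi=50ks^2$, and then $S\phi\le400s^6$. The length is therefore at least $(S\phi/400)^{k/6}$. For $r=0$ and $k\ge1$, the exponent in Theorem 4.1 is optimal up to a constant factor.

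**Example 2. The margin in Theorem 5.1 cannot be dropped.**

Let $k=2$, and abbreviate $x_0=2u_1-1$. Consider the normalized boxed problem with $Q=0$, $c=0$ and the $2n+1$ constraints

$$\tfrac14(\pm3x_{i-1}-x_i)\le\tfrac14\quad(1\le i\le n),\qquad f(x):=\sum_{i=1}^n7^{-i}x_i\le2u_2-1.$$

Add noise uniform on $[-1/100,1/100]$ to $b$ and $c$. The paired constraints become

$$x_i\ge\pm3x_{i-1}+\beta_i^{\pm},\qquad-1.04\le\beta_i^\pm\le-0.96.$$

Fix signs $s_1,\ldots,s_n$. Starting from $x_n=0$, define $x_{i-1}=s_i(x_i-\beta_i^{s_i})/3$. Backward induction gives $0.12\le s_ix_{i-1}\le0.6$. This yields a value $u_1\in(0,1)$ and a point in the interior of the box. In the $i$-th pair, the constraint with sign $s_i$ is tight and the other has slack at least $0.72-0.08>0$.

Define $\lambda_n=7^{-n}$ and $\lambda_i=7^{-i}+3s_{i+1}\lambda_{i+1}$. Backward induction gives $0<\lambda_i\le2\cdot7^{-i}$. Up to a term independent of $x_1,\ldots,x_n$, we have

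$$f(x)=\sum_i\lambda_i(x_i-3s_ix_{i-1}).$$

So $f$ has its unique minimum at the vertex just constructed.

Now vary $u_1$ slightly, and choose $u_2$ so that the bound on $f$ lies just above this minimum. This describes a non-empty open subset of $U$. On it, the feasible set is a small simplex bounded by the $n$ selected constraints and the last constraint. These simplices are homothetic, and almost surely the perturbed objective has a unique optimal vertex on them. Its tight set determines all but at most one of the signs $s_i$.

Hence, almost surely, every list that is correct throughout $U$ has at least $2^{n-1}$ triplets. If the matrix is perturbed as well, Theorem 4.1 gives polynomial expected length.

Our theorems do not cover quadratic objectives without a box, or unbounded parameter domains. We also leave open whether the expected length of the shortest correct list is polynomial for fixed $k$ and unrestricted $r$.
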